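\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\TT{\mathbb T}
\def\EE{\mathbb E}
\def\sgn{\operatorname{sgn}}
\def\dist{\operatorname{dist}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Sharp Approximation Orders and Classification Rates for Shallow ReLU Networks on Korobov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the $L_q$ approximation of the Korobov space $X^{2,p}([-1,1]^d)$, $d\ge2$, by ReLU networks with one hidden layer of width $m$. For $1\le p<2\le q\le\infty$ the exact order is $m^{-2+(1-1/d)(1/p-1/2)}$. For $2\le p\le\infty$ and $2\le q<\infty$ it is $m^{-2}(\log m)^{2d}$, and this order holds within a factor $\sqrt{\log m}$ in the uniform norm. The upper bounds use small weights, while the lower bounds allow arbitrary ones. For $q=p<2$ we obtain every exponent below $12p/(5p+2)$, in all dimensions. As a consequence, for $p\ge2$, shallow classifiers trained with the hinge loss attain the minimax rate under the Tsybakov noise condition, up to logarithms.
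\end{abstract}

\section{Introduction}

Classification in many variables is feasible only when the target has some structure. Mixed smoothness is a classical structure of this kind, and we ask how well a single hidden layer can exploit it.

Let $D=[-1,1]^d$, and let $\rho$ be a probability measure on $D\times\{-1,1\}$ with marginal $\rho_X$ and regression function $f_\rho(x)=\EE(y\mid x)$. A classifier $\mathcal C$ has misclassification error $\mathcal R(\mathcal C)=\rho\{\mathcal C(x)\ne y\}$. The Bayes rule $f_c=\sgn f_\rho$, with $\sgn0=1$, satisfies
\begin{equation}\label{excess}
\mathcal R(\mathcal C)-\mathcal R(f_c)=\int_{\{\mathcal C\ne f_c\}}|f_\rho|\,d\rho_X .
\end{equation}
Our classifiers are signs of shallow networks
\begin{equation}\label{net}
f_m(x)=\sum_{k=1}^m\beta_k\sigma(\alpha_k\cdot x-b_k),\qquad\sigma(t)=\max\{t,0\}.
\end{equation}
We write $H_m$ for the set of all such functions, and $\mathcal H_m(B)$ for those with
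\[
\|\alpha_k\|_1\le1,\qquad|b_k|\le1,\qquad|\beta_k|\le B/m .
\]
Biases of both signs are needed, since $b_k\ge0$ for all $k$ forces $f_m(0)=0$.

\begin{definition}
A function $F\in C(D)$ belongs to the \textbf{Korobov space} $X^{2,p}(D)$ if $F=0$ on $\partial D$ and $\partial^kF\in L_p(D)$ for all $k\in\{0,1,2\}^d$. We set $\|F\|_{X^{2,p}}=\|\partial_1^2\cdots\partial_d^2F\|_p+\|F\|_p$ and
\[
E_m(p,q)=\sup_{\|F\|_{X^{2,p}}\le1}\ \inf_{f_m\in H_m}\|F-f_m\|_{L_q(D)} .
\]
\end{definition}

Liu, Mao and Zhou \cite{LMZ} treated $p=q=\infty$. Liu \cite[Theorem 1]{Liu} extended their estimate to
\begin{equation}\label{old}
E_m(p,p)\lesssim\sqrt{\log m}\;m^{-\frac{2(d+2)}{5d+(2/p-1)_+d^2}}
\end{equation}
and applied it to classification. For $d\ge2$ this exponent is at most $4/5$, and for $p<2$ it tends to zero as $d$ grows. For $p\ge2$, the isotropic theory \cite{MSX} gives the exponent $2/d$. Much faster rates are known with two or more hidden layers \cite{BB,MD,YF}. For one hidden layer, the preprint \cite{LZ} obtains the exponent $2$, up to logarithms, in the Hilbert case $p=q=2$; we quote it from memory and do not use it. Our contribution concerns the pairs $(p,q)\ne(2,2)$, and in particular the uniform norm, which allows an arbitrary marginal in classification.

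\section{Main Results}

Throughout, $d\ge2$ and
\[
\mu=\Big(\frac1p-\frac12\Big)_+,\qquad\gamma=2-\Big(1-\frac1d\Big)\mu .
\]
Implicit constants may depend on $d,p,q$ and other fixed parameters, but not on the width or the sample size.

\subsection{Approximation of Korobov functions by shallow ReLU networks}

\begin{theorem}\label{T1}
For $m\ge2$,
\begin{equation}\label{main}
E_m(p,q)\asymp\begin{cases}
m^{-2+(1-\frac1d)(\frac1p-\frac12)},&1\le p<2,\quad2\le q\le\infty,\\
m^{-2}(\log m)^{2d},&2\le p\le\infty,\quad2\le q<\infty.
\end{cases}
\end{equation}
For $2\le p\le\infty$,
\[
m^{-2}(\log m)^{2d}\lesssim E_m(p,\infty)\lesssim m^{-2}(\log m)^{2d+1/2}.
\]
All the upper bounds are attained in $\mathcal H_m(C\log m)$, with $C=C(d,p,q)$.
\end{theorem}

Since $\gamma>3/2$, this improves \eqref{old} for every $p$. When $q=p<2$ we can go further.

\begin{theorem}\label{T2}
Let $1\le p<2$. Put $\gamma^*=16p/(7p+2)$ if $d=2$, and $\gamma^*=12p/(5p+2)$ if $d\ge3$. For every $\varepsilon>0$,
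\[
E_m(p,p)\lesssim m^{-\gamma^*+\varepsilon},
\]
and the bound is attained in $\mathcal H_m(C\log m)$ with $C=C(d,p,\varepsilon)$.
\end{theorem}

Both theorems are proved in the appendix.

\subsection{Error bounds for classification}

Let $\pi$ denote truncation to $[-1,1]$, and let $\phi(v)=(1-v)_+^\eta$ with $\eta\in\{1,2\}$. Given an i.i.d.\ sample $z=\{(x_i,y_i)\}_{i=1}^N$, choose
\[
f_z\in\arg\min_{f\in\mathcal H_m(m^3)}\frac1N\sum_{i=1}^N\phi\big(y_i\,\pi(f)(x_i)\big).
\]
In contrast to \cite{Liu}, the truncation is part of the objective. We use the Tsybakov condition in the form
\begin{equation}\label{noise}
\rho_X\{|f_\rho|\le t\}\le c_\theta t^\theta\qquad(t>0).
\end{equation}
Every distribution satisfies it with $\theta=0$.

\begin{theorem}\label{T3}
Let $1\le p\le\infty$ and $f_\rho\in X^{2,p}(D)$, and assume \eqref{noise} with $\theta\ge0$. Take
\[
\begin{array}{lll}
m=\lceil N^{1/(1+\gamma(2+\theta))}\rceil,&s=\dfrac{\gamma(1+\theta)}{1+\gamma(2+\theta)},&\text{if }\eta=1,\\[2ex]
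m=\lceil N^{1/(1+2\gamma)}\rceil,&s=\dfrac{2\gamma}{1+2\gamma}\cdot\dfrac{1+\theta}{2+\theta},&\text{if }\eta=2.
\end{array}
\]
For $N\ge2$ and $0<\delta<1$, with confidence $1-\delta$,
\[
\mathcal R(\sgn f_z)-\mathcal R(f_c)\le CN^{-s}(\log N)^{(2d+1)(1+\theta)}\log\frac2\delta ,
\]
where $C$ depends only on $d,p,\theta,c_\theta$ and $\|f_\rho\|_{X^{2,p}}$.
\end{theorem}

For $p\ge2$ and $\eta=2$ the exponent is $\frac45\cdot\frac{1+\theta}{2+\theta}$. The one derived in the proof of \cite[Theorem 3]{Liu} is $\frac{4d+8}{9d+8}\cdot\frac\theta{2+\theta}$.

\subsection{Optimality under the noise condition}

For $p\ge2$ the hinge loss gives $s=2(1+\theta)/(5+2\theta)$. The construction of Audibert and Tsybakov \cite{AT}, applied in one variable, shows that this exponent is optimal.

\begin{proposition}\label{P}
For each $\theta\ge0$ there is $c_\theta$ with the following property. For every learning algorithm and every $N$, some $\rho$ satisfying \eqref{noise} and $\|f_\rho\|_{X^{2,\infty}}\le1$ has expected excess misclassification error $\gtrsim N^{-2(1+\theta)/(5+2\theta)}$.
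\end{proposition}

\section{Proof of the Learning Rates}

\subsection{A general error bound}

The following argument is standard; compare \cite{BJM}. Put $f_\rho^\phi=f_c$ if $\eta=1$ and $f_\rho^\phi=f_\rho$ if $\eta=2$. For $g\in\mathcal G=\pi(\mathcal H_m(m^3))$ let $\ell_g=\phi(yg(x))-\phi(yf^\phi_\rho(x))$.

\begin{lemma}\label{oracle}
Let $m\le N$, and suppose that $\EE\ell_g^2\lesssim(\EE\ell_g)^\tau$ on $\mathcal G$, with $0\le\tau\le1$. With confidence $1-\delta$,
\[
\EE\ell_{\pi(f_z)}\le3\inf_{g\in\mathcal G}\EE\ell_g+Cu^{1/(2-\tau)},\qquad u=\frac{m\log N+\log(2/\delta)}N .
\]
\end{lemma}

\begin{proof}
We may assume $u\le1$. Discretizing the parameters gives a uniform $N^{-1}$-net of $\mathcal G$ with $e^{O(m\log N)}$ elements. By Bernstein's inequality and a union bound, with confidence $1-\delta$ the empirical mean of $\ell_g$ differs from $\EE\ell_g$ by at most
\[
C\sqrt{u(\EE\ell_g)^\tau}+Cu\le\tfrac12\EE\ell_g+C'u^{1/(2-\tau)}
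\]
for all $g$ in the net. Since $\phi$ is Lipschitz on $[-1,1]$, the last bound extends to $\mathcal G$. Apply it to $\pi(f_z)$ and to any competitor.
\end{proof}

\subsection{Rates under the noise condition}

\begin{proof}[Proof of Theorem \ref{T3}]
We may assume that $N$ is large. Theorem \ref{T1} gives $f_m\in\mathcal H_m(C\log m)$ with $\|f_m-f_\rho\|_\infty\le\epsilon:=Cm^{-\gamma}(\log m)^{2d+1/2}$.

Let $\eta=1$. Then $\EE\ell_g=\int|f_\rho||g-f_c|\,d\rho_X$, which dominates \eqref{excess} for $\mathcal C=\sgn g$. For all $t>0$,
\[
\EE\ell_g^2\le2\int|g-f_c|\,d\rho_X\le2t^{-1}\EE\ell_g+4c_\theta t^\theta ,
\]
so Lemma \ref{oracle} applies with $\tau=\theta/(1+\theta)$. We rescale as in \cite{KOK}. The function $g=\pi(f_m/\epsilon)\in\mathcal G$ equals $f_c$ wherever $|f_\rho|>2\epsilon$, so $\EE\ell_g\lesssim\epsilon^{1+\theta}$. The excess error is therefore $O(\epsilon^{1+\theta}+u^{(1+\theta)/(2+\theta)})$.

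Let $\eta=2$. Then $\EE\ell_g=\|g-f_\rho\|_{L_2(\rho_X)}^2$ and $\tau=1$, so $\EE\ell_{\pi(f_z)}\lesssim\epsilon^2+u$. Splitting \eqref{excess} at $|f_\rho|=t$ bounds it by $c_\theta t^{1+\theta}+t^{-1}\EE\ell_{\pi(f_z)}$. The best $t$ gives $O((\epsilon^2+u)^{(1+\theta)/(2+\theta)})$.

In both cases the stated choice of $m$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P}]
Fix $\psi\in C_c^\infty(-\frac14,\frac14)$ with $\psi(0)=1$, and put $n=\lceil N^{1/(5+2\theta)}\rceil$. For signs $\epsilon_i$ and a small $c>0$ let
\[
f_\rho(x)=c\Big(\psi(x_1+\tfrac12)+n^{-2}\sum_{i=1}^n\epsilon_i\psi(2nx_1-i)\Big)\prod_{j\ge2}\psi(x_j).
\]
Give mass $w=n^{-1-2\theta}/2$ to each point $\frac i{2n}e_1$, and the remaining mass to $-\frac12e_1$. The norm condition holds, and so does \eqref{noise} with $c_\theta=c^{-\theta}$. Changing one sign changes the law of the sample by Kullback--Leibler divergence $O(c^2Nwn^{-4})\le1/2$. Assouad's lemma gives a lower bound of order $nw\cdot n^{-2}\asymp n^{-2-2\theta}$.
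\end{proof}

\section{Discussion}

Table \ref{tab} compares the exponents of $m^{-1}$.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cccc}
\hline\hline
range&\cite{Liu}&this paper&status\\\hline
$2\le p=q<\infty$&$\frac{2(d+2)}{5d}$&$2$&exact order\\
$p=q=\infty$&$\frac{2(d+2)}{5d}$&$2$&within $\sqrt{\log m}$\\
$p<2\le q\le\infty$&--&$\gamma$&exact order\\
$p=q<2$&$\frac{2(d+2)}{5d+(2/p-1)d^2}$&$\gamma^*-\varepsilon$&upper bound\\\hline
\end{tabular}
\caption{Approximation exponents for one hidden layer}\label{tab}
\end{table}

Two questions remain open. We do not know whether the factor $\sqrt{\log m}$ is needed when $p\ge2$ and $q=\infty$. We also do not determine the best exponent for $q=p<2$. It lies in $[\gamma^*,2]\subset[12/7,2]$, because on each line a network is a linear spline with at most $m$ knots, and such splines approximate a parabola no faster than $m^{-2}$.

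\section{Appendix}

We now write $x=(t,y)\in\RR\times\RR^{d-1}$ and $\br x=1+|x|$. The letters $y,z,\theta,\phi,\tau$ no longer have their statistical meaning.

The upper bounds first decompose the target into ridge functions, a strategy going back to \cite{Pet}. Our directions form a linogram grid \cite{EH}, and the profiles are discretized by stratified sampling, as in \cite{Mak,KB}. Ridge packets are used for lower bounds with bounded weights in \cite{SX}, and with cell counting in direction--bias space in \cite{Wang}. To allow arbitrary weights, we construct test functions that annihilate every neuron exactly.

\subsection{Ridge decomposition and random splines}

A \emph{network of size $n$ and mass $W$} is a sum \eqref{net} with at most $n$ terms, $\|\alpha_k\|_1\le1$, $|b_k|\le1$ and $\sum|\beta_k|\le W$. After its large terms are split, it lies in $\mathcal H_{2n}(2W)$. Hence it suffices to construct networks of size $O(m)$ and mass $O(\log m)$.

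For the upper bounds we may assume $1\le p\le2$ and $\|F\|_{X^{2,p}}\le1$. Identify $D$ affinely with $[0,\pi]^d$, and let $f$ be the extension of $F$ that is odd and $2\pi$-periodic in each variable. Then $\hat f(k)=0$ if some $k_j=0$. Since $F$ vanishes on the boundary, integration by parts against sines, one variable at a time, shows that $\partial_1^2\cdots\partial_d^2f$ is the odd extension of $\partial_1^2\cdots\partial_d^2F$.

Recall that for $\psi\in C_c^\infty(\RR)$ the kernels $\sum_k\psi(k/K)e^{ikt}$ are bounded in $L_1(\TT)$ uniformly in $K$. A smooth dyadic partition gives $f=\sum_{\ell\in\ZZ_+^d}f_\ell$, where $\hat f_\ell$ is supported in $K_j/2\le|k_j|\le2K_j$, $K_j=2^{\ell_j}$. Put
\[
n_\ell=K_1\cdots K_d,\qquad K=\max_jK_j,\qquad J=J_\ell=n_\ell/K,\qquad a_\ell=n_\ell^2\|f_\ell\|_p .
\]
Then $a_\ell\lesssim1$, and $\sum a_\ell^2\lesssim1$ if $p=2$. The inequalities of Nikol'skii and Bernstein give $\|f_\ell\|_\infty\lesssim1/n_\ell$ and $\|\nabla f_\ell\|_\infty\lesssim1/J$. Consequently
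\begin{equation}\label{tail}
\sum_{n_\ell>m^3}\|f_\ell\|_\infty\lesssim m^{-2},\qquad\text{and also}\qquad\sum_{n_\ell\le m^3}J_\ell^{-1}\lesssim\log m .
\end{equation}

Fix $\ell$ and permute the variables so that $K=K_1$. Take $\chi\in C_c^\infty((-2\pi,2\pi)^{d-1})$ equal to $1$ on $[0,\pi]^{d-1}$, and write $\chi(y)f_\ell(t,y)=\sum_ku_k(y)e^{ikt}$. Let $U_k$ be the periodization of $u_k$ with period $16\pi K/|k|$ in each variable. Its Fourier series has the form
\[
U_k(y)=\sum_{\nu\in\ZZ^{d-1}}c_{k,\nu}e^{ik\theta_\nu\cdot y},\qquad\theta_\nu=\frac\nu{8K}.
\]
With the real trigonometric polynomials $g_\nu(t)=\sum_kc_{k,\nu}e^{ikt}$ we obtain
\begin{equation}\label{ridge}
f_\ell(t,y)=\sum_\nu g_\nu(t+\theta_\nu\cdot y)\qquad\text{on }[0,\pi]^d .
\end{equation}
Index $\nu$ by $j=2,\dots,d$ and set $R_\nu=1+\max_j|\nu_j|/K_j$. Then $\br{\theta_\nu}\lesssim R_\nu$.

\begin{lemma}\label{coef}
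For $0<\tau\le1$ and $A\ge0$,
\[
\big\|(R_\nu^A\|g_\nu\|_1)_\nu\big\|_{\ell_\tau}\lesssim J^{1/\tau-1/2+\mu}\|f_\ell\|_p .
\]
\end{lemma}

\begin{proof}
For $\psi\in C_c^\infty(\{\frac14<|s|<4\})$ and a function $v$ on $\TT\times(-2\pi,2\pi)^{d-1}$, put
\[
(T_\psi v)_\nu(t)=\sum_k\psi(k/K)e^{ikt}\iint v(s,y)e^{-ik(s+\theta_\nu\cdot y)}\,ds\,dy .
\]
The kernel bound shows that $T_\psi:L_1\to\ell_\infty(L_1)$ is bounded, and Parseval's identity shows that $T_\psi:L_2\to\ell_2(L_1)$ is bounded, both uniformly in $K$. By interpolation, so is $T_\psi:L_p\to\ell_{p'}(L_1)$, where $1/p'=1/2-\mu$.

For each integer $A\ge0$, integration by parts gives
\[
(\nu_j/K_j)^Ag_\nu=\big(T_\psi[K_j^{-A}\partial_j^A(\chi f_\ell)]\big)_\nu
\]
with $\psi$ depending only on $A$ and $d$. By Bernstein's inequality, the $\ell_{p'}$ norm of $(R_\nu^A\|g_\nu\|_1)$ is thus $O(\|f_\ell\|_p)$ for every $A$. Now use H\"older's inequality and $\sum_\nu R_\nu^{-d}\lesssim J$.
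\end{proof}

A \emph{spline} is a continuous piecewise linear function $S$ on $\TT$. Let $V(S)=\|S\|_\infty+\operatorname{Var}(S')$. If $S$ has at most $n$ knots, $n\ge1$, then $S(t+\theta\cdot y)$ is, on the cube, a network of size $O(\br\theta n)$ and mass $O(\br\theta^2V(S))$.

\begin{lemma}\label{spline}
Let $g$ be a real trigonometric polynomial of degree at most $2K$, and let $s>0$. There is a random spline $S$ with $O(1+s)$ knots such that
\[
\EE S(t)=g(t),\qquad\mathbb P(S\ne0)\le s,\qquad\EE V(S)\lesssim K^2\|g\|_1,
\]
and every realization satisfies
\[
\|S-g\|_\infty\lesssim\min_{l=1,2}(K/s)^l\|g\|_1,\qquad\|S'-g'\|_\infty\lesssim K^2s^{-1}\|g\|_1 .
\]
\end{lemma}

\begin{proof}
Suppose $s\ge K$. Split $\TT$ into $O(s)$ arcs $I$ with $|I|\le1/s$ and $\int_I|g''|\le\|g''\|_1/s$. On $I$, the function $g$ is its linear interpolant plus $\int_IG_I(t,b)g''(b)\,db$. Here the Green function $G_I(\cdot,b)$ is $1$-Lipschitz, has one interior knot, and vanishes at the ends of $I$. Draw $b\in I$ with density proportional to $|g''|$, and replace the integral by $G_I(t,b)\sgn(g''(b))\int_I|g''|$. The claims follow from $\|g''\|_1\lesssim K^2\|g\|_1$.

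Suppose $1\le s<K$. Let $\beta=K\mathbf 1_{[-1/(2K),1/(2K)]}$. Its multiplier is a smooth nonvanishing function of $k/K$ for $|k|\le4K$. Hence $g=g_0*\beta$ with $\|g_0'\|_1\lesssim K\|g\|_1$. Split $\TT$ into $\lceil s\rceil$ arcs carrying equal parts of $\int|g_0'|$. On an arc $I=[a,a')$, sample the integral in $g_0(t)=g_0(a)+\int_I\mathbf 1_{b\le t}\,g_0'(b)\,db$ in the same way. This gives an unbiased step function $S_0$ with $O(s)$ jumps, variation at most $3\|g_0'\|_1$, and error at most $2\|g_0'\|_1/s$. Take $S=S_0*\beta$.

If $s<1$, let $S_1$ be the spline for $s=1$. Take $S=S_1/s$ with probability $s$, and $S=0$ otherwise.
\end{proof}

For a random variable $X$ write $\|X\|_{(u)}=(\EE|X|^u)^{1/u}$.

\begin{lemma}\label{block}
For every $M>0$ there is a random network $S_\ell$, of expected size $O(M)$ and expected mass $O(1/J)$, such that $S_\ell-f_\ell$ is a sum of independent centered random functions. Their uniform norms and Lipschitz constants have deterministic bounds whose $\ell_2$ norms are, respectively,
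\[
\Delta_\ell\lesssim a_\ell J^\mu M^{-2}\min\{1,M/n_\ell\},\qquad\Delta_\ell'\lesssim J^{\mu-1}M^{-1}.
\]
\end{lemma}

\begin{proof}
Omit the zero profiles. Let $v_\nu=R_\nu^2\|g_\nu\|_1$ and $\tau_l=2/(2l+1)$. Apply Lemma \ref{spline} independently to the terms of \eqref{ridge}, with $s_\nu$ defined by
\[
R_\nu s_\nu=M\sum_{l=1}^2\big(v_\nu/\|v\|_{\ell_{\tau_l}}\big)^{\tau_l}.
\]
The expected size is $O(\sum R_\nu s_\nu)=O(M)$, so almost surely only finitely many splines are nonzero. The expected mass is $O(K^2\|v\|_{\ell_1})=O(1/J)$ by Lemma \ref{coef}. The $\nu$th error has uniform norm $O(K^lv_\nu(R_\nu s_\nu)^{-l})$ for $l=1,2$, and Lipschitz constant $O(K^2v_\nu(R_\nu s_\nu)^{-1})$. Finally, since $1-l\tau_l=\tau_l/2$,
\[
\big\|(v_\nu(R_\nu s_\nu)^{-l})_\nu\big\|_{\ell_2}\le M^{-l}\|v\|_{\ell_{\tau_l}}\lesssim M^{-l}J^{l+\mu}a_\ell n_\ell^{-2}.\qedhere
\]
\end{proof}

\subsection{The upper bounds}

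\begin{proof}[Proof of the upper bounds in Theorem \ref{T1}]
Apply Lemma \ref{block} independently to all blocks with $n_\ell\le m^3$, using budgets with $\sum M_\ell\lesssim m$. The sum has expected size $O(m)$ and, by \eqref{tail}, expected mass $O(\log m)$. By \eqref{tail} and Markov's inequality, it suffices to bound $e=\sum(S_\ell-f_\ell)$ in expectation. Hoeffding's inequality gives
\begin{equation}\label{hoef}
\|e(x)\|_{(u)}\lesssim\sqrt u\,\Delta\quad(u\ge2),\qquad\Delta^2=\sum\Delta_\ell^2 .
\end{equation}
Thus $\EE\|e\|_q\lesssim\Delta$ for $q<\infty$. The expected Lipschitz constant of $e$ is $O(\log m)$. A grid of mesh $m^{-3}$ and the choice $u\asymp\log m$ therefore give $\EE\|e\|_\infty\lesssim\Delta\sqrt{\log m}+m^{-2}$.

\emph{The case $p=2$.} There are $O((\log m)^d)$ blocks. Taking $M_\ell=m(\log m)^{-d}$ gives $\Delta\lesssim m^{-2}(\log m)^{2d}$.

\emph{The case $p<2$.} Write $\ell=d^{-1}(\log_2m)(1,\dots,1)+\lambda$ and take $M_\ell=m2^{-\epsilon|\lambda|}$. Then $\Delta_\ell\lesssim m^{-\gamma}2^{2\epsilon|\lambda|+\Psi(\lambda)}$, where
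\[
\Psi(\lambda)=\mu\Big(\sum_j\lambda_j-\max_j\lambda_j\Big)-\Big(\sum_j\lambda_j\Big)_+ .
\]
This function is continuous and positively homogeneous. It is negative for $\lambda\ne0$, as one checks separately for each sign of $\sum\lambda_j$, using $0<\mu<1$ and $d\ge2$. Hence, for a small fixed $\epsilon$,
\begin{equation}\label{geom}
\Delta_\ell\lesssim m^{-\gamma}2^{-\epsilon|\lambda|},\qquad\Delta'_\ell\lesssim m^{1/d-\gamma}2^{C|\lambda|}.
\end{equation}
So $\Delta\lesssim m^{-\gamma}$, which settles $q<\infty$.

\emph{Removing the logarithm for $p<2$, $q=\infty$.} We correct the large values of $e$, in the spirit of \cite{dLKK}. The embedding of $H^{(d+3)/2}$ into the ReLU variation space \cite{MSX} and the uniform approximation theorem of \cite{Sie} give the following fact:
\begin{quote}
If $g\in H^s(\RR^d)$ with $s=(d+3)/2$, then a network of size $O(m)$ and mass $O(\|g\|_{H^s})$ approximates $g$ uniformly on the cube within $O(m^{-s/d}\|g\|_{H^s})$.
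\end{quote}
Extend $e$ to $\RR^d$ by composing it with the nearest-point projection onto the cube. For a small fixed $c>0$, Hoeffding's inequality and \eqref{geom} give
\[
\|e(x)-e(x')\|_{(u)}\le C_u\sum_\ell\Delta_\ell^{1-c}(\Delta_\ell'|x-x'|)^c\le C_u'm^{-\gamma}(m^{1/d}|x-x'|)^c .
\]
Let $\varphi_i$, $i\ge0$, be a standard mollifier of radius $2^{-i}m^{-1/d}$, and let $\varphi_{-1}=0$. With $e_i=e*(\varphi_i-\varphi_{i-1})$ we have
\[
e=\sum_{i\ge0}e_i*(\varphi_i+\varphi_{i-1}),\qquad\|e_i(x)\|_{(u)}\le C_u2^{-ci}m^{-\gamma}.
\]
Let $\tilde e_i$ equal $e_i$ at the points within distance $1$ of the cube where $|e_i|>2^{-ci/2}m^{-\gamma}$, and let it vanish elsewhere. Then $\EE\|\tilde e_i\|_2\le C_u2^{-ciu/4}m^{-\gamma}$. Put $g=\sum\tilde e_i*(\varphi_i+\varphi_{i-1})$. On the cube $|e-g|\lesssim m^{-\gamma}$. For a fixed $u>4s/c$,
\[
\EE\|g\|_{H^s}\lesssim\sum_i(2^im^{1/d})^s2^{-ciu/4}m^{-\gamma}\lesssim m^{s/d-\gamma}\le1 .
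\]
Subtracting the network that approximates $g$ leaves a uniform error $O(m^{-\gamma})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We claim that each block with $n_\ell\le m$ has an approximant of size $O(m^{1+d\epsilon})$ and mass $O(1/J)$ whose $L_p$ error is
\begin{equation}\label{two}
O\big(m^{-2}\min\{J,K^2\}^\mu\big).
\end{equation}
If $J\le K^2$, use Lemma \ref{block} with $M=m$. Otherwise put $\Lambda=\lceil4m/J\rceil\ge4K$, and replace $g_\nu$ by
\[
Q_\nu(t)=\sum_k\sum_{j\in\ZZ}c_{k,\nu}\frac{k^2}{(k+j\Lambda)^2}e^{i(k+j\Lambda)t}.
\]
Since $Q_\nu''=g_\nu''\cdot\frac{2\pi}\Lambda\sum_l\delta_{2\pi l/\Lambda}$, this is a spline with at most $\Lambda$ knots. It has mean zero, and
\[
V(Q_\nu)\lesssim\|g_\nu''\|_1+\Lambda^{-1}\|g_\nu'''\|_1\lesssim K^2\|g_\nu\|_1 .
\]
Summing over $\nu$, we find that the error is exactly
\[
\sum_{j\ne0}\sum_k\frac{k^2}{(k+j\Lambda)^2}\,e^{i(k+j\Lambda)t}\,U_k\big((1+j\Lambda/k)y\big).
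\]
Here $|1+j\Lambda/k|\ge1$, so by periodicity the last factor has $L_p$ norm $O(\|u_k\|_p)$ on $[0,\pi]^{d-1}$. For fixed $j$ and $y$, the $L_p$ norm in $t$ is bounded by the $\ell_2$ norm of the coefficients, hence by their $\ell_p$ norm. The $L_p$ error is therefore at most a constant times
\[
(K/\Lambda)^2\Big(\sum_k\|u_k\|_p^p\Big)^{1/p}\lesssim(K/\Lambda)^2K^{1/p-1/p'}\|f_\ell\|_p\lesssim m^{-2}K^{2\mu}.
\]
We used H\"older's inequality in $k$ and the Hausdorff--Young inequality in $t$. By Lemma \ref{coef} with large $A$, discarding the splines with $R_\nu>m^\epsilon$ costs $O(m^{-2})$. The rest have total size $O(m^{d\epsilon}J\Lambda)$ and mass $O(1/J)$. This proves \eqref{two}.

Now $\min\{J,K^2\}\le n_\ell^\kappa$, with $\kappa=1/2$ for $d=2$ and $\kappa=2/3$ for $d\ge3$. Moreover $\gamma^*=4/(2+\kappa\mu)$. Keep the blocks with $n_\ell\le n_0=m^{\gamma^*/2}$. The total error is
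\[
O\big((m^{-2}n_0^{\kappa\mu}+n_0^{-2})(\log m)^d\big)=O\big(m^{-\gamma^*}(\log m)^d\big),
\]
with size $O(m^{1+d\epsilon}(\log m)^d)$ and mass $O(\log m)$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Test functions that annihilate the neurons}

We return to $D=[-1,1]^d$. We allow complex targets and outer weights, since passing to real and imaginary parts changes the width by at most a factor $2$. For $z=(b,\theta)$ put $z[y]=b+\theta\cdot y$. By continuity it suffices to consider networks in which no inner vector has a zero coordinate. These have the form
\begin{equation}\label{generic}
f_m(t,y)=\text{affine}+\sum_{z\in Z}a_z\big|t-z[y]\big|,\qquad Z\subset\RR^d,\quad\#Z\le m .
\end{equation}
The next lemma takes the place of a bound on the weights.

\begin{lemma}\label{local}
There is a linear combination $f^\circ$ of the functions $|t-z[y]|$, $z\in Z$, such that $f_m-f^\circ$ is affine on $\{|x|\le1/(16\sqrt d)\}$ and, for all Schwartz functions $\Psi$,
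\[
\Big|\int_{\RR^d}f^\circ\Psi\Big|\lesssim m^{2d+2}\|f_m\|_{L_1(D)}\sup_x\br x^{d+2}|\Psi(x)| .
\]
\end{lemma}

\begin{proof}
Write each hyperplane as $\alpha\cdot x=\beta$ with $|\alpha|=1$. Let $\chi_0$ be an even smooth cutoff, equal to $1$ for $|\beta|\le1/(16\sqrt d)$ and to $0$ for $|\beta|\ge1/(8\sqrt d)$. Define $f^\circ$ by multiplying each term of the sum in \eqref{generic} by $\chi_0(\beta)$.

Take an even smooth partition of unity $\sum_j\chi_j(\alpha)=1$ with $|\alpha_j|\ge1/(2\sqrt d)$ on the support of $\chi_j$. By symmetry it suffices to treat $j=1$. Its contribution is $\sum a_zH(z)$, where
\[
H(z)=\chi_0(\beta)\chi_1(\alpha)\int\big|t-z[y]\big|\Psi(t,y)\,dt\,dy .
\]
The function $H$ is supported in $\{|b|\le\frac14,\ |\theta|\le2\sqrt d\}$, and $\|\nabla^2H\|_\infty\lesssim\sup\br x^{d+2}|\Psi|$.

Adjoin $(\pm1,0)$ to $Z$, with zero coefficients if they are new. For $v\ne0$, the set of $|y|\le1/(8\sqrt d)$ with $|v[y]|\le2\epsilon|v|$ has measure $O(\epsilon)$. Take $\epsilon=cm^{-2}$. A union bound gives $y_0$ in that ball such that
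\[
|(z-z')[y]|\ge\epsilon|z-z'|\qquad\text{for all }z,z'\in Z,\ y\in Y=B(y_0,\epsilon).
\]
Thus the hyperplanes do not cross above $Y$. List those with $|z[y_0]|\le1$ in increasing order, as $z_0=(-1,0),z_1,\dots,z_n=(1,0)$. The list contains all points of $Z$ in the support of $H$.

Between the $i$th and $(i+1)$st hyperplanes, $f_m=A_it+v_i[y]$ with $v_i\in\mathbb C^d$, and $A_i-A_{i-1}=2a_{z_i}$. Let $z(s)$ be the polygon through $z_0,\dots,z_n$, parametrized by arc length. Put $P(s)=A_iz(s)+v_i$ on its $i$th edge. Since $P(s)[y]=f_m(z(s)[y],y)$ on $Y$, the function $P$ is continuous. Summation by parts and then integration by parts give
\[
2\sum_ia_{z_i}H(z_i)=-\int\nabla H(z(s))\cdot P'(s)\,ds=\int P(s)\cdot\nabla^2H(z(s))z'(s)\,ds .
\]
The lemma follows because
\[
\|f_m\|_{L_1(D)}\ge\int\!\!\int_Y|P(s)[y]|\,|z'(s)[y]|\,dy\,ds\gtrsim\epsilon^{d+1}\int|P(s)|\,ds .\qedhere
\]
\end{proof}

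Fix a power of two $r\le1/(64d)$, and let $\Gamma=\{(\xi,\zeta)\in\RR\times\RR^{d-1}:|\zeta|\le r\xi\}$. Let $\mathcal A$ be the uniform closure of the integrals of $e^{i(\xi b+\zeta\cdot\theta)}$ against finite complex measures on $\Gamma$. Since $\Gamma+\Gamma\subset\Gamma$, it is a unital algebra of functions with spectrum in $\Gamma$. Put
\[
k_-=\lfloor d/2\rfloor+1,\qquad k_+=d+3-k_-,\qquad G_k[w]=\max_{1\le l\le k}|\partial_b^lw|^{1/l}.
\]
Note that $d/2<k_-<(d+3)/2<k_+$. If all subproducts of $w_1,\dots,w_n$ are bounded by $C\ge1$, the Leibniz rule gives
\begin{equation}\label{leib}
G_k\Big[\prod w_i\Big]\le C\sum G_k[w_i].
\end{equation}

\begin{lemma}\label{cell}
Fix $A>d$. Let $Z_0\subset[0,1]^d$ have $M\ge1$ points, and let $0<\tau\le1$. There is $w\in\mathcal A$, with bounded derivatives of all orders, that vanishes on $Z_0$ and satisfies
\begin{gather}
|w(z)|\le1+C\tau\br z^{-A},\qquad\int\br z^A|w-1|\le C\tau,\label{c1}\\
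\int\big(\br z^AG_k[w]\big)^{2k}\le C\tau^{-6k}M^{2k-d+1}\qquad(k=k_\pm).\label{c2}
\end{gather}
Moreover $G_k[w]\le C_k\tau^{-3}M$ for every $k$. The constants do not depend on $Z_0$, $M$ or $\tau$.
\end{lemma}

\begin{proof}
Suppose that $B$ is rational, $|B|\le1$ in the closed upper half-plane, and $B(t)=1-ia/t+O(t^{-2})$ with $a>0$. Contour integration gives
\begin{equation}\label{contour}
\int_\RR|1-B|^2\le2\int_\RR\operatorname{Re}(1-B)=2\pi a .
\end{equation}
Put $\lambda=M/\tau^2$. With $y$ uniformly distributed in $\{|y|\le r\}$, define
\[
B_y(t)=\prod_{z'\in Z_0}\frac{t-z'[y]}{t-z'[y]+i/\lambda},\qquad\kappa(z)=1-\EE_yB_y(z[y]).
\]
Then $\kappa=1$ on $Z_0$, and $|1-\kappa|\le1$ everywhere.

\emph{Derivatives of $\kappa$.} We have $|B_y|\le1$ for $\operatorname{Im}t\ge-1/(2\lambda)$. By Cauchy's estimates, all derivatives of $\kappa$ are bounded and $G_k[\kappa]\le C_k\lambda$. Applying \eqref{contour} on the line $\operatorname{Im}t=-1/(2\lambda)$, we get
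\[
1-B_y(t)=\int_0^\infty\beta_y(\xi)e^{i\xi t}\,d\xi,\qquad\int_0^\infty|\beta_y(\xi)|^2e^{\xi/\lambda}\,d\xi\le\tau^2 .
\]
Thus $\kappa\in\mathcal A$, with Fourier density a constant multiple of $\xi^{1-d}\beta_{\zeta/\xi}(\xi)$ on $\Gamma$. For $k=k_\pm$, Plancherel's theorem gives
\[
\|\partial_b^k\kappa\|_2^2=C\,\EE_y\int\xi^{2k-d+1}|\beta_y|^2\,d\xi\lesssim\lambda^{2k-d+1}.
\]
Apply the Gagliardo--Nirenberg inequality $\|g^{(l)}\|_{2k/l}\lesssim\|g\|_\infty^{1-l/k}\|g^{(k)}\|_2^{l/k}$ in the variable $b$. It yields $\int G_k[\kappa]^{2k}\lesssim\lambda^{2k-d+1}$.

\emph{Size of $\kappa$.} By \eqref{contour}, $\int|\kappa(b,\theta)|^2\,db\le2\pi\tau^2$ for every $\theta$. We also claim that
\begin{equation}\label{decay}
|\kappa(z)|\lesssim\tau|z|^{-1/2}\qquad\text{for }|z|\ge C_0(d).
\end{equation}
If $|b|\ge|\theta|$, then $|(z-z')[y]|\gtrsim|z|$ for all $z'\in Z_0$, so $|\kappa(z)|\lesssim M/(\lambda|z|)$. If $|b|<|\theta|$, restrict $y\mapsto B_y(z[y])$ to a line in the direction of $\theta$, with arc length $s$. It becomes $\prod_j(s-s_j)/(s-s_j+i\epsilon_j)$, with $s_j$ real and $0<\epsilon_j\le2/(\lambda|\theta|)$. By \eqref{contour}, $\EE_y|1-B_y(z[y])|^2\lesssim\tau^2/|\theta|$. This proves \eqref{decay}.

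\emph{Improving the decay.} For a large integer $n=n(A,d)$ set
\[
u=\frac{(1+\tau)\kappa}{\tau+\kappa},\qquad w=1-\kappa u^n=(1-\kappa)\Big(1+\frac\tau{1+\tau}\sum_{l=1}^nu^l\Big).
\]
Then $w=0$ on $Z_0$. Expanding $1/(\tau+\kappa)$ in powers of $1-\kappa$ shows that $w\in\mathcal A$. Since $\operatorname{Re}\kappa\ge0$, we have $|u|\le2\min\{1,|\kappa|/\tau\}\lesssim\br z^{-1/2}$. The second formula for $w$ gives $|w|\le1+C\tau$, and the first gives $|w-1|\lesssim|\kappa|\br z^{-n/2}$. With the size estimates for $\kappa$, these imply \eqref{c1}.

The $l$th derivative of $w$ with respect to $\kappa$ is $O(\tau^{-l}|u|^{(n-l)_+})$. By the chain rule,
\[
G_k[w]\le C_k\tau^{-1}\br z^{-(n-k)_+/(2k)}G_k[\kappa],
\]
which gives the remaining assertions.
\end{proof}

We next combine these multipliers so that each neuron is charged to only one scale. Let $L$ be a large integer. A \emph{box} is a set
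\[
I=[0,r)\times\Theta,\qquad\Theta=\prod_{i=1}^{d-1}[\vartheta_i,2\vartheta_i),\qquad\vartheta_i\in\{2^{-1},\dots,2^{-3L}\}.
\]
There are $(3L)^{d-1}$ boxes, and they are disjoint.

\begin{lemma}\label{box}
Let $I$ be a box, $\#Z\le2^{14dL}$, $n\ge2^{6dL}$ and $0<\epsilon\le1$. Put $T_j=n2^{-dj}/|I|$. For $5L\le j\le6L$ there is a Schwartz function $w_{I,j}=\Xi W$ vanishing on $Z$, where $W\in\mathcal A$ and $\Xi$ is a Schwartz function with spectrum in $B(0,2^j)$, with the following properties.
\begin{enumerate}
\item[(i)] We have $|w_{I,j}|\le C$ and $\|w_{I,j}-1\|_{L_1(I)}\le C|I|(\epsilon+2^{-L}+s_{I,j})$. Here $s_{I,j}\ge0$, $\sum_js_{I,j}\le\#(Z\cap I)/n$, and $C$ does not depend on $\epsilon$.
\item[(ii)] For $k=k_\pm$ and $0\le l\le k$,
\[
\|\partial_b^lw_{I,j}\|_2\le C_\epsilon|I|^{1/2}2^{jl}T_j^{k-(d-1)/2}.
\]
\item[(iii)] For $z\notin I$ and all $l,A\ge0$, $|\partial_b^lw_{I,j}(z)|\le C_{\epsilon,l,A}2^{-AL}\br z^{-A}$.
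\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: assigning points to scales.} A cube of level $i$ is a half-open dyadic cube of side $2^{-i}$. For $i=6L,6L-1,\dots,4L$ in turn, let each cube $Q\subset I$ of level $i$ collect $\lceil T_i\rceil$ of the uncollected points of $Z\cap Q$, or all of them if there are fewer. Note that $T_i\ge1$. Call $Q$ \emph{full} if it collects $\lceil T_i\rceil$ points. Let $E_i$ be the union of the tripled full cubes of level $i$. No point is collected twice, so
\begin{equation}\label{pack}
\sum_i|E_i|\le3^d|I|\,\#(Z\cap I)/n .
\end{equation}

Let $O_j$ consist of the points $z\in I$ with $\dist(z,\partial I)\ge2^{-4L}$ that lie in at most $s$ of the sets $E_{j-2s},\dots,E_j$, for every integer $0\le s\le(j-4L)/2$. Apply the weak $(1,1)$ maximal inequality on $\ZZ$ to $i\mapsto\mathbf 1_{E_i}(z)$ and integrate in $z$. With \eqref{pack}, this gives
\begin{equation}\label{good}
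|I\setminus O_j|\lesssim|I|(2^{-L}+s_{I,j}),\qquad\sum_js_{I,j}\le\#(Z\cap I)/n .
\end{equation}
Fix $j$. If $O_j$ is empty, take $w_{I,j}=0$. Otherwise put $\varrho(z)=1+2^j\dist(z,O_j)$, and note that $\int\varrho^{-d-1}\lesssim|I|$.

Let $z\in O_j$ and let $s$ be as above. Some $i\in[j-2s,j-s]$ has $z\notin E_i$. Hence
\begin{equation}\label{near}
\text{every }z'\in Z\cap I\text{ with }|z-z'|<2^{s-j}\text{ is collected at a level}\ge j-2s .
\end{equation}

For a cube $Q\subset I$ of level $i\in(j,6L]$, let $Z_Q$ be the set it collected. For any cube $Q\subset\RR^d$ of level $j$, let $Z_Q$ consist of the points of $Z\cap Q$ not collected at a level above $j$. These sets partition $Z$. Let $z_Q$ be the lower corner of $Q$. We claim that for $Q$ of level $i\ge j$,
\begin{equation}\label{load}
\#Z_Q\lesssim T_i\,\varrho(z_Q)^{28d}.
\end{equation}
This is clear for $i>j$, so let $i=j$. If $Z_Q$ contains a point that is never collected, then $\varrho(z_Q)\gtrsim2^{L/2}$. This follows from \eqref{near} if the point lies in $I$, and from the boundary condition on $O_j$ otherwise. In this case $\#Z\le2^{14dL}$ gives \eqref{load}. In the remaining case, let $i_0\le j$ be the lowest level at which a point of $Z_Q$ is collected. Then $\#Z_Q\lesssim T_j2^{d(j-i_0)}$, while \eqref{near} gives $\varrho(z_Q)\gtrsim2^{(j-i_0)/2}$. Again \eqref{load} follows.

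\emph{Step 2: the product.} For each nonempty $Z_Q$ of level $i$, apply Lemma \ref{cell} in the variable $2^i(z-z_Q)$, with $A=60d$ and $\tau_i=\epsilon(1+i-j)^{-2}$. Call the result $w_Q$, and let $W=\prod w_Q$. By \eqref{c1}, every subproduct is bounded by $\exp(C\sum\tau_i)\le C$.

Fix a Schwartz function $\varphi$ of integral one with spectrum in the unit ball, and put $\Xi=\mathbf 1_{O_j}*2^{jd}\varphi(2^j\cdot)$. For all $l$ and $A$,
\begin{equation}\label{xi}
|\partial_b^l\Xi|\le C_{l,A}2^{jl}\varrho^{-A},\qquad\text{and}\qquad\|\Xi-\mathbf 1_I\|_1\lesssim|I\setminus O_j|+2^{-L}|I| .
\end{equation}
We have $|W-1|\lesssim\sum|w_Q-1|$ and $\varrho(z_Q)\le\varrho(z)\br{2^i(z-z_Q)}$. So \eqref{c1} gives $\int|\Xi||W-1|\lesssim|I|\sum\tau_i\lesssim\epsilon|I|$. Together with \eqref{good} and \eqref{xi}, this proves (i).

Let $k=k_\pm$. By \eqref{leib} and \eqref{xi},
\begin{equation}\label{red}
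2^{j(k-l)}\|\partial_b^lw_{I,j}\|_2\lesssim\Big\|\varrho^{-30d}\Big(2^j+\sum_QG_k[w_Q]\Big)\Big\|_{2k}^k .
\end{equation}
At a fixed level $i$, the sum $\sum_Q\br{2^i(z-z_Q)}^{-30d}$ is bounded. H\"older's inequality, \eqref{c2} and \eqref{load} therefore give
\begin{align*}
\Big\|\varrho^{-30d}\sum_{Q\text{ of level }i}G_k[w_Q]\Big\|_{2k}^{2k}
&\lesssim\tau_i^{-6k}2^{(2k-d)i}\sum_Q\varrho(z_Q)^{-60dk}(\#Z_Q)^{2k-d+1}\\
&\lesssim\tau_i^{-6k}|I|\,2^{2ki}T_i^{2k-d+1}.
\end{align*}
The sequence $2^{2ki}T_i^{2k-d+1}$ is geometric with ratio $2^{-(d-1)(2k-d)}<1$, whereas $1/\tau_i$ grows polynomially in $i-j$. Summing the norms over $i\ge j$ in \eqref{red} proves (ii).

Outside $I$ we have $\varrho\gtrsim\max\{2^L,\br z\}$. The last assertion of Lemma \ref{cell} and \eqref{leib} give $G_l[W]\le C_{\epsilon,l}2^{CL}$. Now (iii) follows from \eqref{xi}.
\end{proof}

\subsection{The lower bounds}

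\begin{proof}[Proof of the lower bounds in Theorem \ref{T1}]
It suffices to treat $q=2$, with $p<2$ or $p=\infty$, and $m$ large. We shall have $L\asymp\log m$. A quantity is \emph{negligible} if it is $O_A(2^{-AL})$ for every $A$.

\emph{Step 1: duality.} Let $P(t)=\sum_\xi c_\xi e^{-i\xi t}$ be a finite sum with $\|P\|_\infty\lesssim1$ and $\sum|c_\xi|(1+|\xi|)^d\le2^{CL}$. Let $u\in C_c^\infty(0,r/(4d))$ satisfy $\|u''\|_p\lesssim1$. Both will depend only on $m,d,p$. Write
\[
U(y)=\prod_iu(y_i)=\int a(\zeta)e^{i\zeta\cdot y}\,d\zeta,\qquad F(t,y)=\chi_0(t)U(y)\int_0^t(t-s)P(s)\,ds,
\]
where $\chi_0\in C_c^\infty(-1,1)$ equals $1$ on $[-\frac12,\frac12]$. Then $\|F\|_{X^{2,p}}\lesssim1$. Let $f_m$ be as in \eqref{generic}. We may assume $\|F-f_m\|_{L_2(D)}\le1$.

Put $K_j=2\pi2^j/r$. We use a sum $h$, over some of the pairs $(I,j)$, of the functions
\[
h_{I,j}(b,\theta)=A_{I,j}\,e^{iK_jb}\,\overline{a(K_j\theta)}\,w_{I,j}(b,\theta),\qquad0<A_{I,j}\le2^{CL}.
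\]
Since $U$ is supported in $|y|\le r/4$, the spectrum of $h_{I,j}$ lies in $\Gamma\cap\{\xi>K_j/2\}$. Write $h=\iint\hat h(\xi,\zeta)e^{i(\xi b+\zeta\cdot\theta)}\,d\xi\,d\zeta$ and $D_b=-i\partial_b$, and define
\begin{equation}\label{inv}
\phi(t,y)=\int_0^\infty\xi^{d-1}\hat h(\xi,\xi y)e^{i\xi t}\,d\xi=(2\pi)^{1-d}\int(D_b^{d-1}h)(t-\theta\cdot y,\theta)\,d\theta .
\end{equation}
This is a Schwartz function supported in $|y|\le r$. The substitution $\zeta=\xi y$ gives
\[
\int\phi(z[y],y)\,dy=h(z),\qquad\|\partial_t^2\phi\|_2^2=C(h,h)_*,
\]
where
\[
(h,h')_*=\int D_b^{k_+}h\,\overline{D_b^{k_-}h'}=\int D_b^{k_-}h\,\overline{D_b^{k_+}h'} .
\]
Substituting $\zeta=\xi\theta$ in the Fourier integral of $U$, we also obtain
\[
\int PU\phi=\int h\nu,\qquad\nu(b,\theta)=\sum_{\xi>0}c_\xi\,\xi^{d-1}a(\xi\theta)e^{-i\xi b}.
\]

Let $\chi(t)$ be smooth, equal to $1$ for $|t|\le2\sqrt d\,r$ and to $0$ for $|t|\ge3\sqrt d\,r$. If $|t|\ge2\sqrt d\,r$ and $|y|\le r$, then $(t-\theta\cdot y,\theta)$ lies in no box. By \eqref{inv} and Lemma \ref{box}(iii), $\sup\br x^{d+2}|\partial_t^l((1-\chi)\phi)|$ is negligible for $l\le2$.

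For $z\in Z$ we have $\int|t-z[y]|\,\partial_t^2\phi=2h(z)=0$. Also $\chi\phi$ is supported in the ball of Lemma \ref{local}. Hence
\[
\int f_m\,\partial_t^2(\chi\phi)=\int f^\circ\,\partial_t^2(\chi\phi)=-\int f^\circ\,\partial_t^2((1-\chi)\phi),
\]
which is negligible by that lemma. Testing $F-f_m$ against $\partial_t^2(\chi\phi)$ now gives
\begin{equation}\label{dual}
\Big|\int h\nu\Big|\lesssim\|F-f_m\|_{L_2(D)}\big(1+(h,h)_*^{1/2}\big)+\text{negligible}.
\end{equation}
For the rest of the proof, fix a nonzero $\psi\in C_c^\infty(\frac14,\frac34)$ and a sufficiently small $\epsilon>0$.

\emph{Step 2: $p<2$.} Let $L$ be the least integer for which $n=2^{6dL}$ satisfies $\epsilon n\ge m$. Use only $j=6L$ and $\Theta=[\frac12,1)^{d-1}$. Then $K=K_j\asymp m^{1/d}$, $T_j\asymp1$ and $s_{I,j}\le\epsilon$. Take
\[
P(t)=e^{-iKt},\qquad u(s)=K^{1/p-2}\psi(Ks).
\]
We have $a(K\theta)=K^{(1/p-3)(d-1)}a_0(\theta)$ for a fixed nonzero entire function $a_0$. Choose $A_{I,j}$ so that $h=e^{iKb}\,\overline{a_0}\,w_{I,j}$. Lemma \ref{box} gives
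\[
\Big|\int h\nu\Big|=K^{(1/p-2)(d-1)}\Big|\int|a_0|^2w_{I,j}\Big|\gtrsim K^{(1/p-2)(d-1)},\qquad(h,h)_*\lesssim K^{d+3}.
\]
By \eqref{dual}, $\|F-f_m\|_2\gtrsim K^{-2d+(d-1)\mu}\asymp m^{-\gamma}$.

\emph{Step 3: the target for $p=\infty$.} Put $L=\lfloor(\log_2m)/(7d)\rfloor$ and $n=m/(\epsilon L^d)$. The hypotheses of Lemma \ref{box} hold. Use all boxes and all even $j\in[5L,6L]$. There are $\asymp L^d$ pairs, and $\sum s_{I,j}\le\epsilon L^d$.

For $P$ we take a complex Riesz product, a classical device \cite{Zyg}:
\[
P(t)=\prod_j\big(1+iL^{-1/2}\cos K_jt\big)=1+iL^{-1/2}\sum_j\cos(K_jt)P_{<j}(t).
\]
Here $P_{<j}$ is the product of the earlier factors. All partial products are bounded by $e$. The positive frequencies of the $j$th summand lie in $[\frac23K_j,\frac43K_j]$, and there $\sum|c_\xi|^2\lesssim1/L$. Also $c_{K_j}=i/(2\sqrt L)$, and every frequency is a multiple of $2\pi/r$.

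With $r'=r/(4d)$ and $\omega(s)=2^{(3+s/r')L}$, take
\[
u(s)=\psi(s/r')\,\omega(s)^{-2}\exp\Big(i\int_0^s\omega\Big).
\]
Then $u''=\psi_L\exp(i\int_0^s\omega)$, where $\psi_L\to-\psi(\cdot/r')$ in $C^1$ as $L\to\infty$. In particular $\|u''\|_\infty\asymp\|u''\|_2\asymp1$.

For $\xi\ge L$, apply van der Corput's second derivative test where $\omega\in[\xi/2,2\xi]$, so that $\omega'\asymp L\xi$, and his first derivative test elsewhere. This gives $|\widehat{u''}(\xi)|\lesssim(L\xi)^{-1/2}$. Therefore
\begin{equation}\label{abound}
|a(\xi\theta)|\lesssim L^{-(d-1)/2}(\xi^{d-1}|\Theta|)^{-5/2}\qquad(\theta\in\Theta,\ \xi\ge2^{5L}).
\end{equation}
For $\xi\notin\Omega=[2^{3.2L},2^{3.8L}]$, the first derivative test gives $|\widehat{u''}(\xi)|\lesssim(|\xi|+2^{3L})^{-1}$. By Plancherel's theorem,
\begin{equation}\label{energy}
\int_{\Omega^{d-1}}(\zeta_1\cdots\zeta_{d-1})^4|a(\zeta)|^2\,d\zeta\gtrsim1 .
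\end{equation}

\emph{Step 4: the two sides of \eqref{dual}.} Put $J=J_{I,j}=K_j^{d-1}|\Theta|$ and $A_{I,j}=L^{(d-1)/2}J^4$. By \eqref{abound}, $A_{I,j}|a(K_j\theta)|\lesssim J^{3/2}$ on $I$.

Only the part $\nu_j$ of $\nu$ with $\xi>K_j/2$ contributes to $\int h_{I,j}\nu$. Orthogonality in $b\in[0,r)$ and \eqref{abound} give
\[
\|\nu_j\|_{L_2(I)}^2\lesssim L^{-d}|\Theta|^{-1}\sum_{j'\ge j}J_{I,j'}^{-3}\lesssim L^{-d}|\Theta|^{-1}J^{-3}.
\]
Replace $w_{I,j}$ by $\mathbf 1_I$ in $\int h_{I,j}\nu_j$, using parts (i) and (iii) of Lemma \ref{box}. Up to a negligible term,
\[
\int h_{I,j}\nu=\frac{ir}2L^{(d-2)/2}J^4\int_{K_j\Theta}|a|^2+O\big(L^{-d/2}(\epsilon+2^{-L}+s_{I,j})^{1/2}\big),
\]
with a constant independent of $\epsilon$. For each $j$ the sets $K_j\Theta$ cover $\Omega^{d-1}$, and $J\asymp\zeta_1\cdots\zeta_{d-1}$ on $K_j\Theta$. By \eqref{energy}, the sum of the main terms has modulus $\gtrsim L^{d/2}$. By the Cauchy--Schwarz inequality, the error terms sum to $O(L^{d/2}(\epsilon+2^{-L})^{1/2})$. Since $\epsilon$ is small,
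\[
\Big|\int h\nu\Big|\gtrsim L^{d/2}.
\]

Next, $K_jT_j\asymp n/J$. Parts (ii) and (iii) of Lemma \ref{box} give, for $k=k_\pm$,
\[
\|\partial_b^kh_{I,j}\|_2\lesssim J^{3/2}|\Theta|^{1/2}K_j^kT_j^{k-(d-1)/2}\asymp n^2(n/J)^{k-(d+3)/2}.
\]
Place $k_+$ derivatives on the factor with the larger $j$. Then
\[
|(h_{I,j},h_{I,j'})_*|\lesssim n^42^{-|j-j'|/2}.
\]
Inner products between different boxes are negligible by (iii). Hence $(h,h)_*\lesssim n^4L^d$, and \eqref{dual} yields
\[
\|F-f_m\|_{L_2(D)}\gtrsim n^{-2}\asymp m^{-2}(\log m)^{2d}.\qedhere
\]
\end{proof}

\end{document}
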